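\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\bary}{\operatorname{bar}}

\title{Kakutani's Theorem for Random Points of a Hadamard Manifold Holds Only in the Flat Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a Hadamard manifold and $L^2(M)$ the Hadamard space of square integrable random points of $M$. It is proved that the Kakutani--Fan--Glicksberg theorem holds, for the weak topology, on all bounded closed convex subsets of $L^2(M)$ if and only if $M$ is a Euclidean space. Existence results for generalized vector equilibrium problems based on the KKM lemma remain valid on the same sets. It is also shown that, for any Hadamard space $X$, the weak topology of $L^2(X)$ is Hausdorff on bounded sets exactly when $X$ is flat. This answers a question of Lytchak and Petrunin.
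\end{abstract}

\section{Introduction}

Existence theorems for equilibrium problems rest on two tools. One is the KKM lemma, which leads to solutions of the generalized vector equilibrium problem (GVEP); see Ansari and Yao~\cite{AY}. The other is Kakutani's fixed point theorem in the form of Fan~\cite{Fan} and Glicksberg~\cite{Gl}, which is applied to best replies and to moving constraint sets. In a Hilbert space both are available on every bounded closed convex set, by weak compactness. A basic question for the nonlinear theory is whether this survives in the presence of curvature.

On Hadamard manifolds both tools were developed by Colao et al.~\cite{CLMM}. Batista, Bento and Ferreira~\cite{BBF} studied the GVEP there, and proposed extending the theory to hyperbolic spaces. The KKM lemma is now known in all Hadamard spaces; see Kumam and Chaipunya~\cite{KC}, and also \cite{KM}. Fixed point theorems of Schauder type were obtained in \cite{NR,ALL} under compactness in the metric topology, which is seldom available in infinite dimension. Lytchak and Petrunin~\cite{LP} proved that bounded closed convex sets are compact in the weak topology, and built a simplicial complex whose weak topology is not Hausdorff. They observed that most of the spaces arising in applications are related to spaces of $L^2$ maps, and asked for the separation properties of these spaces \cite[Problem~1.8]{LP}.

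The present paper treats these spaces. The space $L^2(M)$ is the one that appears when the unknown of a problem on $M$ depends on chance, on time or on the type of a player. We show that a single tangent plane of $M$ with nonzero curvature makes Kakutani's theorem fail on some bounded closed convex subset of $L^2(M)$ (Theorem~\ref{th:main}). This applies, for instance, to the hyperbolic plane and to the manifold of positive definite matrices of order at least two. The KKM argument is unaffected, so curvature separates the two tools. We also solve the problem of Lytchak and Petrunin on bounded sets and, for manifolds, identify the largest Hausdorff quotient of the weak topology (Theorem~\ref{th:sep}).

Two earlier ideas are used. Spirals along which points move in opposite directions come from the continua without the fixed point property of Kinoshita~\cite{Ki} and Knill~\cite{Kn}. The comparison of an iterated weak limit with a diagonal one comes from the example in \cite{LP}. In $L^2(M)$ the difference between these limits reflects the familiar failure of the tower property for nonlinear expectations; see Sturm~\cite{St}.

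Section~\ref{sec2} fixes the notation and collects the facts that are needed. Section~\ref{sec3} contains the statements and proofs of the results, and Section~\ref{sec4} lists what is left open.

\section{Notations and basic results}\label{sec2}

\subsection{Hadamard spaces}

We refer to \cite{BH,Ba,Sa} for background. A \emph{Hadamard space} is a complete CAT(0) space. It is \emph{flat} if it is isometric to a closed convex subset of a Hilbert space. Hadamard manifolds are smooth and finite dimensional. The \emph{barycenter} $\bary\nu$ of a finitely supported probability measure $\nu$ is the unique minimizer of $\int d^2(\cdot,p)\,d\nu(p)$.

Given a probability space $\Omega$ and a Hadamard space $X$, the space $L^2(\Omega,X)$ of square integrable maps with separable range has the metric $(\E\, d^2(x,y))^{1/2}$. It is a Hadamard space, and its geodesics are the pointwise geodesics \cite{Mo}. We write $L^2(X)$ when $\Omega=[0,1]$.

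\subsection{Convexity and weak convergence}

A bounded sequence $(x_n)$ in a Hadamard space \emph{converges weakly} to $x$, written $x_n\wto x$, if
\[
\liminf_{n}\,\big(d^2(x_n,y)-d^2(x_n,x)\big)\ge 0\qquad\text{for all } y .
\]
This is the usual $\Delta$-convergence. Weak limits are unique, bounded sequences have weakly convergent subsequences, and closed convex sets contain the weak limits of their sequences \cite[Chapter~3]{Ba}. In a product, weak convergence is coordinatewise.

The closed sets of the \emph{weak topology} are the sets closed under weak limits of sequences. Thus weak continuity and semicontinuity can be tested on sequences. Bounded closed convex sets are weakly compact \cite[Corollary~5.3]{LP}. The \emph{coconvex topology} of Monod~\cite{Mo} is the coarsest one in which closed convex sets are closed. It is coarser than the weak topology. On bounded subsets of a Hilbert space both are the usual weak topology.

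\begin{lemma}\label{le:first}
Let $M$ be a Hadamard manifold and let $x_n\wto x$ in $L^2(M)$, where all the maps take values in one compact set. Then $\E\langle w,\exp_x^{-1}x_n\rangle\to0$ for every bounded measurable vector field $w$ along $x$.
\end{lemma}

\begin{proof}
For $|t|\le1$ and $y=\exp_x(tw)$, Taylor's formula gives
\[
d^2(x_n,y)-d^2(x_n,x)\le-2t\,\E\langle w,\exp_x^{-1}x_n\rangle+Ct^2 .
\]
Let $n\to\infty$, divide by $|t|$, and let $t\to0$ from each side.
\end{proof}

\subsection{Set-valued mappings}

Let $K$ be a nonempty bounded closed convex subset of a Hadamard space. We call $T:K\to2^K$ a \emph{Kakutani mapping} if its values are nonempty, closed and convex, and it is upper semicontinuous for the weak topology. The last condition means that $\{x: T(x)\cap F\ne\varnothing\}$ is weakly closed for every weakly closed $F$. By weak sequential compactness, a mapping with nonempty convex values is a Kakutani mapping as soon as
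\begin{equation}\label{eq:graph}
x_n\wto x,\quad y_n\wto y,\quad y_n\in T(x_n)\qquad\Longrightarrow\qquad y\in T(x).
\end{equation}

\section{Fixed points and equilibria for random points}\label{sec3}

\subsection{Kakutani's theorem}

Our main result is the following.

\begin{theorem}\label{th:main}
For a Hadamard manifold $M$ the following are equivalent:
\begin{itemize}
\item[(i)] $M$ is isometric to a Euclidean space;
\item[(ii)] every Kakutani mapping on a nonempty bounded closed convex subset of $L^2(M)$ has a fixed point.
\end{itemize}
If (i) fails, then (ii) fails for a mapping that satisfies \eqref{eq:graph}.
\end{theorem}

Until the end of the proof, $M$ is not Euclidean, and we use the constants
\[
\eta=10^{-2},\quad r_0=10^{-4},\quad r_1=10^{-5},\quad r_2=10^{-7},\quad \delta=10^{-8}.
\]

The plan is as follows. A point of our convex set has two positions $s_1,s_2$ on a spiral, an oscillating part located at $(s_1,s_2)$, and a height. Because of curvature, the height of a fully oscillating point drops by $1$ in the weak limit $s_2\to\infty$, but does not change in the weak limit $s_1\to\infty$. The mapping moves the positions forward or backward according to these two limit heights. Wherever the motions could cancel, it changes the height instead.

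Curvature enters only through the first lemma.

\begin{lemma}\label{le:local}
There are a compact convex set $\mathcal B\subset\R^2\times M$ and smooth functions $\varphi^\pm$, with $0\le\varphi^+-\varphi^-\le2\delta$ on $\mathcal B$, such that:
\begin{itemize}
\item[(i)] along every geodesic $t\mapsto((a,b),p)$ in $\mathcal B$,
\[
\ddot\varphi^-\le 2\dot b\,(a\dot b-b\dot a)\le\ddot\varphi^+ ;
\]
\item[(ii)] for each $c\in[-2,2]$ there is a continuous map $p_c:\{|v|^2\le3\}\to M$ with $(v,p_c(v))\in\mathcal B$ and $|\varphi^\pm(v,p_c(v))-c|\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose normal coordinates $X$ at a point where the plane of the first two basis vectors $e_1,e_2$ has curvature $-3\kappa<0$. Identify this plane with $\R^2$. Geodesics satisfy
\[
\ddot X=-\tfrac23R(X,\dot X)\dot X+O(|X|^2|\dot X|^2),
\]
where $R$ is the curvature tensor at the origin, so that $\langle R(e_1,e_2)e_2,e_1\rangle=-3\kappa$. Given $\Lambda\ge4$ and $\rho>0$, define coordinates $(v,u)$ on $\R^2\times M$, with $v=(a,b)$, and a function $\psi$ by
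\[
X=\rho v+\kappa\rho^3u,\qquad \psi=\Lambda|v|^2+|u|^2 .
\]
On $\{\psi\le5\Lambda\}$, if $\rho$ is small in terms of $\Lambda$, geodesics satisfy $\ddot v=0$ and
\begin{gather}
|\ddot u|\le C_0(|\dot v|^2+\rho^4|\dot u|^2),\label{eq:u}\\
|\ddot u_1-2\dot b(a\dot b-b\dot a)|\le C_\Lambda\,\rho\,(|\dot v|^2+|\dot u|^2).\label{eq:u1}
\end{gather}
Here $C_0$ depends on neither $\Lambda$ nor $\rho$, and $C_\Lambda$ does not depend on $\rho$. On this set $|u|\le3\sqrt\Lambda$ and $\ddot\psi=2\Lambda|\dot v|^2+2|\dot u|^2+2\langle u,\ddot u\rangle$. By \eqref{eq:u}, taking $\Lambda$ large and then $\rho$ small gives $\ddot\psi\ge|\dot v|^2+|\dot u|^2$ there.

The set $\mathcal B=\{\psi\le4\Lambda\}$ is therefore compact, connected and locally convex, hence convex \cite[II.4.14]{BH}. Put $\varphi^\pm=u_1\pm\delta\psi/(4\Lambda)$. Item (i) follows from \eqref{eq:u1} once $C_\Lambda\rho\le\delta/(4\Lambda)$. For item (ii) take $u=ce_1$.
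\end{proof}

\paragraph{The convex set.}
Write $\mathbf e(s)=\cos s+\sqrt{-1}\sin s$. Let $I$ be the closure of the spiral $s\mapsto(\mathbf e(s),1/(1+s))$, $s\ge0$. It consists of the ray $[0,\infty)$, whose points we call \emph{finite}, and a circle, whose points we call \emph{infinite}. The maps $\mathbf e(s)$, $s+\eta$ and $(s-2\eta)_+$ extend continuously to $I$; the last two rotate the circle.

Let $Z$ be the compact metrizable space of all
\[
z=(q_1,q_2,\sigma_1,\sigma_2,\lambda)\in I^2\times\{+,-,0\}^2\times\{0,1\}
\]
such that $\lambda=0$ whenever some $\sigma_i=0$. For $i=1,2$ define the \emph{label} $\ell_i(z)\in I$ to be $q_i+\eta$, $(q_i-2\eta)_+$ or $0$, according as $\sigma_i$ is $+$, $-$ or $0$.

On $[0,1]$ take independent random variables $U,V,\xi_j,\theta_{jk}$ $(j,k\ge0)$, where $U,V$ are uniform on $[0,1]$ and the others are uniform on $\{-1,1\}$. For finite $s,t$ put
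\[
\alpha(s)=\xi_{\lfloor s/\eta+U\rfloor},\qquad
\beta(s,t)=\frac{1+\alpha(s)}{\sqrt2}\;\theta_{\lfloor s/\eta+U\rfloor,\lfloor t/\eta+V\rfloor}.
\]
Each of these is defined to be $0$ when one of its arguments is infinite. As maps into $L^2(\R)$ they are norm continuous at finite arguments. They are weakly continuous everywhere, because values at distant arguments are orthogonal.

Let $a_z=\lambda\alpha(q_1)$ and $b_z=\lambda\beta(q_1,q_2)$, and define
\[
k(z,z',z'')=\E[a_zb_{z'}b_{z''}].
\]
For finite arguments $\beta(s,t)^2=1+\alpha(s)$. Conditioning on $U,V$ shows that $0\le k\le1$. It also shows that $k\ne0$ is possible only if $\lambda=\lambda'=\lambda''=1$ and
\begin{equation}\label{eq:supp}
|q_1-q_1'|<\eta,\qquad|q_1'-q_1''|<\eta,\qquad|q_2'-q_2''|<\eta,
\end{equation}
with these five points finite. Moreover $\E[\alpha(s)\beta(s,t)^2]=1$ for finite $s,t$.

Let $\mathcal P$ be the compact convex set of probability measures on $Z$, embedded affinely and homeomorphically in $\ell^2$. The \emph{field} of $\mu\in\mathcal P$ is
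\[
v_\mu=(a_\mu,b_\mu)=\int(a_z,b_z)\,d\mu(z)\in L^2(\R^2).
\]
It is affine and weakly continuous in $\mu$, and $|v_\mu|^2\le3$ almost surely. Define
\[
K=\{x=(\mu,p)\in\mathcal P\times L^2(M):\ (v_\mu,p)\in\mathcal B\ \text{almost surely}\}.
\]
This set is bounded and convex, and it is nonempty by Lemma~\ref{le:local}(ii). It is closed because $L^2(\mathcal B)$ is weakly closed in $L^2(\R^2\times M)$. Weak convergence in $K$ means $\mu_n\to\mu$ and $p_n\wto p$. Functions and subsets of $\mathcal P$ will also be regarded as functions and subsets of $K$.

Fix a continuous $w:\R\to[0,1]$ equal to $1$ on $[-4\eta,4\eta]$ and to $0$ outside $[-5\eta,5\eta]$. Put $w(\ell-s)=0$ for infinite $\ell$. We shall use the functions
\begin{align*}
h^\pm&=\E\,\varphi^\pm(v_\mu,p), & \tau&=\E[a_\mu b_\mu^2]=\int k\,d\mu^{\otimes3},\\
m_i&=\mu\{\ell_i\text{ is infinite}\}, & d_i&=1-\max_{s\ge0}\int w(\ell_i-s)\,d\mu .
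\end{align*}
Both $m_i$ and $d_i$ are upper semicontinuous on $\mathcal P$. By \eqref{eq:supp}, the labels of $z'$ and $z''$ differ by at most $4\eta$ when $k(z,z',z'')\neq0$. Hence
\begin{equation}\label{eq:basic}
0\le m_i\le d_i\le1-\tau\le1,\qquad 0\le h^+-h^-\le2\delta .
\end{equation}

\begin{lemma}\label{le:limits}
\begin{itemize}
\item[(i)] Let $x_n\wto x$ in $K$, with fields $(a_n,b_n)$ and $(a,b)$, and put $D_n=\E[a(b_n-b)^2]$. Then
\[
h^+(x_n)-h^+(x)\ge D_n+o(1),\qquad h^-(x_n)-h^-(x)\le D_n+o(1),
\]
and $D_n\le1-m_1(x)+o(1)$.
\item[(ii)] The functions $h^+$ and $h^+-\tau-m_1$ are weakly lower semicontinuous. The functions $h^--\tau$ and $h^-+m_2$ are weakly upper semicontinuous.
\item[(iii)] Along a geodesic of $K$ whose fields are real multiples of one field, $h^+$ is convex and $h^-$ is concave.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu_n,\mu$ be the measures of $x_n,x$. The quantity $\dot b(a\dot b-b\dot a)$ is constant along every geodesic of $\mathcal B$. Apply Taylor's formula to $\varphi^\pm$ along the pointwise geodesics from $(v_\mu,p)$ to $(v_{\mu_n},p_n)$, and take expectations. The first order terms tend to $0$ by Lemma~\ref{le:first}. So Lemma~\ref{le:local}(i) gives the first two inequalities of item (i), with
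\[
D_n-\E[b(a_n-a)(b_n-b)]
\]
in place of $D_n$. For fixed $z'$ the function $k(\cdot,z',\cdot)$ is continuous on $Z^2$, by \eqref{eq:supp}. Its integral against $(\mu_n-\mu)^{\otimes2}$ therefore tends to $0$. Integrating in $z'$ against $\mu$ gives $\E[b(a_n-a)(b_n-b)]\to0$.

Since $b_n\to b$ weakly,
\begin{equation}\label{eq:D}
D_n=\E[ab_n^2]-\tau(x)+o(1).
\end{equation}
As $\E[ab_n^2]\le1-m_1(x)$, item (i) follows.

Item (ii) follows by combining item (i) with the estimates
\begin{gather}
o(1)\le\tau(x_n)-\tau(x)-D_n\le m_1(x)-m_1(x_n)+o(1),\label{eq:e1}\\
o(1)\le D_n\le m_2(x)-m_2(x_n)+o(1).\label{eq:e2}
\end{gather}
To prove them, let $c_R:I\to[0,1]$ be continuous, equal to $1$ on $[0,R]$ and to $0$ outside $[0,R+1]$. By \eqref{eq:D}, the middle term of \eqref{eq:e1} equals $\int G_n\,d(\mu_n-\mu)+o(1)$, where $G_n(z)=\E[a_zb_n^2]$. This function takes values in $[0,1]$ and vanishes when $\ell_1(z)$ is infinite. The map $z\mapsto c_R(\ell_1(z))a_z$ is norm continuous, so $\int c_R(\ell_1)G_n\,d(\mu_n-\mu)\to0$. For the remainder,
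\[
0\le\int(1-c_R(\ell_1))G_n\,d\mu_n\le\int(1-c_R(\ell_1))\,d\mu-m_1(x_n)+o(1).
\]
As $R\to\infty$, the last integral tends to $m_1(x)$, while $\int(1-c_R(\ell_1))G_n\,d\mu\to0$ uniformly in $n$. This proves \eqref{eq:e1}.

Similarly, $D_n=\int G\,d(\mu_n^{\otimes2}-\mu^{\otimes2})+o(1)$, where $G(z',z'')=\int k(z,z',z'')\,d\mu(z)$. This function takes values in $[0,1]$ and vanishes when $\ell_2(z')$ is infinite. By \eqref{eq:supp} and dominated convergence, $c_R(\ell_2(z'))G(z',z'')$ is continuous on $Z^2$. The same estimate of the remainder gives \eqref{eq:e2}.

In item (iii) we have $a\dot b-b\dot a=0$ pointwise, so Lemma~\ref{le:local}(i) applies.
\end{proof}

Next we assign positions to measures whose labels are concentrated. For $0<r\le r_0$ let $Q_i(r)$ be the closure of $\{d_i<r\}$ in $\mathcal P$, and let $Q_i=Q_i(r_0)$. Put $\zeta_i=\int\mathbf e(\ell_i)\,d\mu$.

\begin{lemma}\label{le:pos}
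There is a continuous map $s_i:Q_i\to I$ such that, for $\mu\in Q_i(r)$:
\begin{itemize}
\item[(i)] if $s_i$ is infinite, then $m_i\ge1-r$;
\item[(ii)] if $s_i$ is finite, then $d_i\le r$ and $\mu\{|\ell_i-s_i|\le12\eta\}\ge1-r$;
\item[(iii)] $\mathbf e(s_i)=\zeta_i/|\zeta_i|$ unless $s_i=0$, and $s_i=s$ if $\ell_i$ is $\mu$-almost everywhere equal to a finite point $s$.
\end{itemize}
Moreover, $d_i$ is continuous on the relatively open subset of $Q_i$ where $s_i$ is finite.
\end{lemma}

\begin{proof}
Call $s\ge0$ a center of $\mu$ if $\int w(\ell_i-s)\,d\mu\ge1-r_0$. In that case $|\zeta_i-\mathbf e(s)|\le6\eta$, so $\zeta_i$ has an argument within $7\eta$ of $s$. Let $s_i$ be the positive part of this argument. Two centers differ by at most $10\eta$, so the choice of center is irrelevant.

Let $\mu=\lim\mu_n$ with $d_i(\mu_n)<r$. If the centers of the $\mu_n$ have a bounded subsequence, then $d_i(\mu)\le r$, and $s_i(\mu)$ has just been defined. Otherwise $m_i(\mu)\ge1-r$ and $|\zeta_i|\ge1-6\eta$. In this case let $s_i(\mu)$ be the infinite point with $\mathbf e(s_i)=\zeta_i/|\zeta_i|$. The two cases exclude each other by \eqref{eq:basic}, and items (i)--(iii) follow.

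If a sequence in $Q_i$ tends to a measure of the first kind, its terms eventually have centers within $10\eta$ of a center of the limit. If it tends to a measure of the second kind, no subsequence has bounded centers. These facts and the continuity of $\zeta_i$ give the continuity statements.
\end{proof}

By Urysohn's lemma there is a continuous $\chi:\mathcal P\to[0,1]$ that vanishes on $\{\mu\in Q_i:s_i\in[0,2]\}$ for $i=1,2$, and equals $1$ on a neighborhood of $\{m_1\ge1-r_0,\ m_2\ge1-r_0\}$. Define
\begin{align*}
f_1&=\chi\,(h^--\tau)+(1-\chi)d_1, & g_1&=\chi\,(h^+-\tau-m_1)+(1-\chi)d_1,\\
f_2&=\chi\,(1-h^+)+(1-\chi)d_2, & g_2&=\chi\,(1-h^--m_2)+(1-\chi)d_2 .
\end{align*}
By Lemmas~\ref{le:limits} and \ref{le:pos}, $f_i$ is weakly upper semicontinuous on $K$. Also, $g_i$ is lower semicontinuous along weakly convergent sequences in the part of $Q_i$ where $s_i$ is finite. From \eqref{eq:basic},
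\begin{equation}\label{eq:fg}
f_1+f_2\ge\max\{d_1,d_2\}-2\delta,\qquad f_i-m_i\le g_i\le f_i+2\delta .
\end{equation}

For $r\in\{r_1,r_2\}$, let $N(r)$ be the set of points of $K$ that lie in $Q_1(3r)\cap Q_2(3r)$ and satisfy:
\begin{itemize}
\item $g_i\le2r$ for each $i$ such that $s_i$ is finite;
\item if $s_1$ and $s_2$ are both infinite, then $h^+\le8r$ or $h^--\tau\ge1-11r$.
\end{itemize}
The last two alternatives exclude each other. Clearly $N(r_2)\subset N(r_1)$. By \eqref{eq:fg},
\begin{equation}\label{eq:inN}
f_1(x)<r,\ f_2(x)<r\quad\Longrightarrow\quad x\in N(r)\ \text{ and }\ d_1(x),d_2(x)<3r .
\end{equation}
Finally, let $L$ be the set of $x\in N(r_1)$ such that $s_2$ is infinite and, in addition, $s_1$ is finite or $h^+\le8r_1$.

\begin{lemma}\label{le:closed}
The sets $N(r)$ and $L$ are weakly closed. If $x_n\in N(r_1)\setminus L$ and $x_n\wto x\in L$, then $s_1(x)$ is finite, and $s_1(x_n),s_2(x_n)$ are finite for large $n$.
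\end{lemma}

\begin{proof}
Let $x_n\in N(r)$ and $x_n\wto x$. If $s_i(x)$ is finite, then so is $s_i(x_n)$ for large $n$, and $g_i(x)\le2r$ by semicontinuity. Suppose that both positions of $x$ are infinite. Then $\chi(x_n)=1$ for large $n$, and along a subsequence one of three cases occurs.

\emph{Case 1: $s_2(x_n)$ is finite.} From $g_2\le2r$ and $m_2\le3r$ we get $h^-(x_n)\ge1-5r$. Since $1-m_1(x)\le3r$, Lemma~\ref{le:limits}(i) gives $h^-(x)\ge1-8r$, and \eqref{eq:basic} gives $\tau(x)\le3r$. So $h^--\tau\ge1-11r$ at $x$.

\emph{Case 2: $s_1(x_n)$ is finite and $s_2(x_n)$ is infinite.} At $x_n$ we have $g_1\le2r$, $m_1\le3r$ and $\tau\le1-m_2\le3r$. Thus $h^+(x_n)\le8r$, and so $h^+(x)\le8r$.

\emph{Case 3: both positions of $x_n$ are infinite.} Each of the two alternatives passes to the limit, by Lemma~\ref{le:limits}(ii).

Hence $N(r)$ is weakly closed. Now take $r=r_1$. When both positions of $x$ are infinite, the three cases show that limits of points of $L$ lie in $L$, and limits of points of $N(r_1)\setminus L$ do not. When $s_1(x)$ is finite, membership in $L$, for $x$ and for $x_n$ with $n$ large, just means that $s_2$ is infinite. The remaining assertions follow.
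\end{proof}

\paragraph{The mapping.}
For $x\in K$, let $S(x)$ be the set of $z\in Z$ such that, for $i=1,2$:
\begin{itemize}
\item[{\bf a}.] if $\sigma_i=0$, then $d_i(x)\ge r_0$;
\item[{\bf b}.] if $\sigma_i\ne0$, then $x\in Q_i$ and $q_i=s_i(x)$;
\item[{\bf c}.] if $\sigma_i=-$, then $f_i(x)\ge r_2$;
\item[{\bf d}.] if $\sigma_i=+$, then $s_i(x)\notin[0,2)$ or $d_i(x)\le r_2$;
\item[{\bf e}.] if $\sigma_1=\sigma_2=+$, then $x\in N(r_2)$;
\item[{\bf f}.] if $\lambda=1$, then $x\in N(r_1)$.
\end{itemize}
For $y=(\nu,p)\in K$ put $\lambda(y)=\int\lambda\,d\nu$. Let $T(x)$ be the set of $y\in K$ such that $\nu(S(x))=1$ and:
\begin{itemize}
\item[{\bf t1}.] if $f_1(x)<r_1$, then $h^+(y)\le3\lambda(y)-2+\delta$;
\item[{\bf t2}.] if $f_1(x)<r_1$ and $x\in L$, then $h^+(y)\le\delta$;
\item[{\bf t3}.] if $f_2(x)<r_1$ and $x\notin L$, then $h^-(y)\ge1-\delta$.
\end{itemize}
By {\bf b} and {\bf f}, the condition $\nu(S(x))=1$ determines the field of $y$:
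\begin{equation}\label{eq:field}
v_\nu=\begin{cases}\lambda(y)\,\big(\alpha(s_1(x)),\ \beta(s_1(x),s_2(x))\big),&x\in N(r_1),\\ 0,\ \text{ and }\lambda(y)=0,&x\notin N(r_1).\end{cases}
\end{equation}
We shall also use the inequality $3\lambda-2\le\lambda^3$, valid for $\lambda\ge0$.

\begin{lemma}\label{le:T}
The mapping $T$ has nonempty convex values and satisfies \eqref{eq:graph}.
\end{lemma}

\begin{proof}
Convexity follows from \eqref{eq:field} and Lemma~\ref{le:limits}(iii), since $\lambda(y)$ is affine.

To find a point of $T(x)$, choose $z\in Z$ as follows. If $d_i(x)\ge r_0$, take $\sigma_i=0$ and $q_i=0$. Otherwise take $q_i=s_i(x)$, with $\sigma_i=+$ if $f_i(x)<r_2$ and $\sigma_i=-$ if not. Take $\lambda=1$ exactly when $f_1(x),f_2(x)<r_1$. In that case \eqref{eq:inN} shows that both $\sigma_i$ are nonzero and $x\in N(r_1)\setminus L$. Condition {\bf e} also follows from \eqref{eq:inN}. Condition {\bf d} holds because $f_i=d_i$ when $s_i\in[0,2)$. Thus $z\in S(x)$.

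Let $\nu$ be the Dirac measure at $z$. Put $c=-2$ if $f_1(x)<r_1\le f_2(x)$, and $c=1$ otherwise. By Lemma~\ref{le:local}(ii), the point $y=(\nu,p_c\circ v_\nu)$ lies in $K$ and $|h^\pm(y)-c|\le\delta$. It therefore satisfies {\bf t1}--{\bf t3}.

Now let $x_n\wto x$, $y_n\wto y$ and $y_n\in T(x_n)$. Each of {\bf a}--{\bf f} is preserved when $x_n\wto x$ and $z_n\to z$. This follows from the upper semicontinuity of $d_i$ and $f_i$, and from Lemmas~\ref{le:pos} and \ref{le:closed}. Hence the measure of $y$ is supported in $S(x)$. The sets $\{f_i<r_1\}$ and $K\setminus L$ are weakly open. In particular {\bf t1} passes to the limit, because $h^+$ is lower semicontinuous.

For {\bf t2}, let $f_1(x)<r_1$ and $x\in L$. If infinitely many $x_n$ lie in $L$ or outside $N(r_1)$, then $h^+(y_n)\le\delta$ for infinitely many $n$, by {\bf t2} or by {\bf t1} and \eqref{eq:field}. This gives $h^+(y)\le\delta$. Otherwise Lemma~\ref{le:closed} shows that $s_1(x)$ is finite and both positions of $x_n$ are eventually finite, while $s_2(x)$ is infinite. By \eqref{eq:field}, the numbers $D_n$ of the sequence $y_n\wto y$ are then
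\[
D_n=\lambda(y)\lambda(y_n)^2\,\E\big[\alpha(s_1(x))\,(1+\alpha(s_1(x_n)))\big]\longrightarrow\lambda(y)^3 .
\]
Lemma~\ref{le:limits}(i) and {\bf t1} yield $h^+(y)\le3\lambda(y)-2+\delta-\lambda(y)^3\le\delta$.

For {\bf t3}, let $f_2(x)<r_1$ and $x\notin L$. Then $h^-(y_n)\ge1-\delta$ for large $n$, so it suffices to show that $D_n\to0$. If $x\notin N(r_1)$, or if $s_1(x)$ is infinite, then the first component of the field of $y$ vanishes and $D_n=0$. In the remaining case both positions of $x$ are finite, because $x\notin L$. The fields then converge in norm by \eqref{eq:field}, and again $D_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $M$ is Euclidean, then $L^2(M)$ is a Hilbert space, and (ii) is the theorem of Fan and Glicksberg.

Suppose that $M$ is not Euclidean. Splitting $[0,1]$ in halves identifies $L^2(M)$, up to scale, with $L^2(M)\times L^2(M)$. The maps with values in a fixed geodesic line form a closed convex copy of $\ell^2$ in the first factor. So $K$ is, up to scale, a bounded closed convex subset of $L^2(M)$. In view of Lemma~\ref{le:T}, it remains to show that $T$ has no fixed point.

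Assume that $x=(\mu,p)\in T(x)$. All functions below are evaluated at $x$. If $x\notin Q_i$, then {\bf b} gives $\ell_i=0$ almost everywhere, so $d_i=0$ and $x\in Q_i$ after all. Hence both positions are defined. By {\bf a} and {\bf b},
\begin{equation}\label{eq:zero}
d_i<r_0\quad\Longrightarrow\quad d_i=0,
\end{equation}
since in that case $s_i$ is finite and almost all labels $\ell_i$ lie within $2\eta$ of it.

\emph{Step 1: neither position lies in $[0,2)$.} Suppose that $s_i\in[0,2)$, so that $f_i=d_i$. If $d_i<r_0$, then \eqref{eq:zero}, {\bf a} and {\bf c} give $\ell_i=s_i+\eta$ almost everywhere. This contradicts Lemma~\ref{le:pos}(iii). If $d_i\ge r_0$, then by {\bf d} the labels take only the values $0$ and $(s_i-2\eta)_+$. So $\zeta_i$ has an argument between these two numbers, and Lemma~\ref{le:pos}(iii) forces $s_i=0$. Then all labels $\ell_i$ vanish and $d_i=0$, a contradiction.

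\emph{Step 2: $x\in N(r_2)$ and $f_1,f_2\ge r_2$.} Let $\pi_i^\pm=\mu\{\sigma_i=\pm\}$. By Step 1 and Lemma~\ref{le:pos}, we have $\mu\{\sigma_i=0\}\le r_0$, and $\zeta_i/\mathbf e(s_i)$ is real. Therefore
\[
\pi_i^++\pi_i^-\ge1-r_0,\qquad|\pi_i^+\sin\eta-\pi_i^-\sin2\eta|\le r_0 .
\]
It follows that $\pi_i^+>1/2$ and $\pi_i^->0$ for $i=1,2$. So the set $\{\sigma_1=\sigma_2=+\}$ has positive measure, and {\bf e} and {\bf c} give the claim.

\emph{Step 3: $f_1\le\delta$ or $f_2\le\delta$.} Whenever $s_i$ is finite we have $d_i\le3r_2$. Then $d_i=m_i=0$ by \eqref{eq:zero}, and $f_i\le g_i\le2r_2<r_1$ by \eqref{eq:fg}. There are four cases.
\begin{itemize}
\item Both positions are finite. Then $\tau=\lambda(x)^3$ by \eqref{eq:field}, and {\bf t1} gives $h^+-\tau\le\delta$. So $f_1\le\delta$.
\item Only $s_1$ is finite. Then $x\in L$, and {\bf t2} gives $f_1\le\delta$.
\item Only $s_2$ is finite. Then $x\notin L$, and {\bf t3} gives $f_2\le\delta$.
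\item Both are infinite, so $\chi=1$. If $h^+\le8r_2$, then $f_1<r_1$ and $x\in L$, and {\bf t2} gives $f_1\le\delta$. Otherwise $h^+\ge1-11r_2$. Then $f_2<r_1$ and $x\notin L$, and {\bf t3} gives $f_2\le\delta$.
\end{itemize}
Since $\delta<r_2$, Steps 2 and 3 contradict each other.
\end{proof}

\subsection{Separation properties}

The next result answers \cite[Problem~1.8]{LP} on bounded sets. Its last item resembles Day's theorem \cite{Day} on the absence of continuous linear functionals on $L^p$, $0<p<1$.

\begin{theorem}\label{th:sep}
Let $X$ be a Hadamard space and $\Omega$ a probability space.
\begin{itemize}
\item[(i)] If $\Omega$ is not purely atomic, then the weak topology of $L^2(\Omega,X)$ is Hausdorff on bounded sets if and only if $X$ is flat. The same holds for the coconvex topology.
\item[(ii)] If $\Omega$ is purely atomic and $X$ is locally compact, then both topologies are Hausdorff on bounded sets.
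\item[(iii)] Let $M=\R^k\times M'$ be a Hadamard manifold, where $M'$ has no Euclidean factor. Every weakly continuous map from $L^2(M)$ to a Hausdorff space depends only on the component in $L^2(\R^k)$. In particular, it is constant if $k=0$.
\end{itemize}
\end{theorem}

We identify points of $X$ with constant maps.

\begin{lemma}\label{le:nonsep}
Let $\Omega$ be nonatomic. Let $\nu_0,\nu_1$ be finitely supported probability measures on $X$, and let $t\in[0,1]$. Put $c=\bary((1-t)\nu_0+t\nu_1)$, and let $c'$ be the point with parameter $t$ on the geodesic from $\bary\nu_0$ to $\bary\nu_1$. Then some ball of $L^2(\Omega,X)$ meets the intersection of any two weakly open sets containing $c$ and $c'$, respectively.
\end{lemma}

\begin{proof}
Let $W_0,W_1,\dots$ be independent random variables with finitely many values, where $W_1,W_2,\dots$ have the same law. For any $X$-valued function $\Phi$,
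\begin{equation}\label{eq:osc}
\Phi(W_0,W_n)\wto\bar\Phi(W_0),\qquad\text{where }\ \bar\Phi(u)=\bary\big(\text{law of }\Phi(u,W_1)\big).
\end{equation}
Indeed, for each value $u'$ the centered indicators of the events $\{W_n=u'\}$ are bounded and orthogonal. So they tend to $0$ against every integrable function. Hence $\E\,d^2(\Phi(W_0,W_n),y)$ converges, for every $y$, to
\[
\E\sum_{u'}\mathbb P(W_1=u')\,d^2(\Phi(W_0,u'),y),
\]
and this is least for $y=\bar\Phi(W_0)$.

Take independent variables $J_i,Y_j$ $(i,j\ge1)$, where $J_i\in\{0,1\}$ has mean $t$ and $Y_j=(Y_j^0,Y_j^1)$ has law $\nu_0\otimes\nu_1$. Put $x_{ij}=Y_j^{J_i}$ and $x_i=\bary\nu_{J_i}$. By \eqref{eq:osc}, $x_{ij}\wto x_i$ as $j\to\infty$, and $x_i\wto c'$. So a weakly open set containing $c'$ contains $x_{i,j(i)}$ for all large $i$, for a suitable increasing sequence $j(i)$. But \eqref{eq:osc} also gives $x_{i,j(i)}\wto c$.
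\end{proof}

\begin{lemma}\label{le:flat}
If $c=c'$ for all $\nu_0,\nu_1,t$ in Lemma~\ref{le:nonsep}, then $X$ is flat.
\end{lemma}

\begin{proof}
The argument is in the spirit of \cite{HL}. Let $\Delta$ be the simplex of probability measures on a finite subset of $X$. By hypothesis, $\bary$ maps segments of $\Delta$ to geodesics of constant speed. So $D(\nu,\nu')=d(\bary\nu,\bary\nu')$ is convex on $\Delta^2$. For interior $\nu$ and small $t\ge0$, we have $D(\nu,\nu+tu)=t\|u\|_\nu$, where $\|\cdot\|_\nu$ is a seminorm.

Given interior points $\nu,\nu'$, write $\nu=(1-\varepsilon)\nu''+\varepsilon\nu'$ with $\nu''\in\Delta$ and $0<\varepsilon<1$. Then
\[
(\nu,\nu+tu)=(1-\varepsilon)(\nu'',\nu'')+\varepsilon(\nu',\nu'+tu/\varepsilon),
\]
and convexity gives $\|u\|_\nu\le\|u\|_{\nu'}$. Thus the seminorm does not depend on $\nu$. By continuity, $\bary(\Delta)$ is isometric to a convex body in a normed space. That space is CAT(0), hence Euclidean \cite[II.1.14]{BH}. So every finite subset of $X$ embeds isometrically in a Hilbert space, and therefore $X$ does. The image is complete and geodesic, hence closed and convex.
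\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
(i) If $X$ is flat, so is $L^2(\Omega,X)$, and both topologies are Hausdorff. For the converse, it is enough to consider the weak topology, which is the finer one. Fixing the values on the atoms, we may assume that $\Omega$ is nonatomic. Then Lemmas~\ref{le:nonsep} and \ref{le:flat} show that $X$ is flat.

(ii) The evaluations at the atoms separate points. They map bounded sets into compact balls of $X$, and pull closed convex sets back to closed convex sets. On a compact ball the coconvex topology is the metric one \cite[Lemma~17]{Mo}. The claim follows.

(iii) Let $\mathcal R$ be the set of $(p,q)\in M\times M$ such that $\phi(p)=\phi(q)$ for every weakly continuous map $\phi$ from $L^2(M)$ to a Hausdorff space. It is a closed equivalence relation.

The maps with prescribed values outside a set of positive measure form a closed convex copy of $L^2(M)$, up to scale. Changing one value at a time, we see that $\phi(x)=\phi(y)$ whenever $x,y$ are simple maps with $(x,y)\in\mathcal R$ pointwise. Together with \eqref{eq:osc}, applied to two-valued variables, this shows that $\mathcal R$ is convex.

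The tangent cone of $\mathcal R$ at $(p,p)$ is convex, contains the diagonal, and is invariant under exchanging the factors. So it equals $\{(u,u'):u'-u\in E_p\}$ for a linear subspace $E_p\subset T_pM$. Tangent cones of a closed convex set are parallel along any open geodesic contained in it \cite[Lemma~2.1]{LP2}. Hence the distribution $E$ is parallel, and de Rham's theorem gives $M=M_0\times M_1$ with $E=TM_1$.

If $(p,q)\in\mathcal R$, then $\exp_p^{-1}q\in E_p$, so $p$ and $q$ have the same component in $M_0$. Conversely, $\mathcal R$ is a closed convex subset of $M_0\times M_1\times M_1$ with full tangent cones along the diagonal of $M$. It therefore contains a neighborhood of that diagonal, and by transitivity it is all of $M_0\times M_1\times M_1$.

By Lemma~\ref{le:nonsep}, every pair $(c,c')$ lies in $\mathcal R$. So $M_0$ is flat, by Lemma~\ref{le:flat}, and is a factor of $\R^k$. Finally, simple maps are dense, so $\phi$ depends only on the component in $L^2(M_0)$.
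\end{proof}

\subsection{Generalized vector equilibrium problem}

\begin{remark}\label{re:gvep}
The KKM argument of \cite{BBF} works on every nonempty bounded closed convex set $K$ of a Hadamard space, including the set built above. Let $C(x)$, $x\in K$, be closed convex cones with nonempty interior in a topological vector space $\mathbb Y$, and let $F:K\times K\to2^{\mathbb Y}$. Put
\[
P(x)=\{y\in K:F(x,y)\subset-\operatorname{int}C(x)\},\qquad G(y)=\{x\in K:y\notin P(x)\}.
\]
The GVEP asks for a point of $\bigcap_yG(y)$. Suppose that $x\notin P(x)$ and $P(x)$ is convex, as follows from hypotheses {\bf h1} and {\bf h3} of \cite{BBF}. Suppose also that each $G(y)$ is weakly closed. Then the convex hull of any $y_1,\dots,y_m$ is contained in $\bigcup_iG(y_i)$. By \cite[Theorem~3.3]{KC}, closed sets with this property have the finite intersection property. Weak compactness then gives a solution.

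In contrast, let $T$ be the mapping of Theorem~\ref{th:main}. Consider the game in which one player chooses $x\in K$ to minimize $d^2(x,y)$, and the other may choose any $y\in T(x)$. Both best reply mappings are Kakutani mappings, yet there is no equilibrium.
\end{remark}

\begin{remark}
Closedness of $G(y)$ is assumed above because it does not follow from the hypotheses of \cite[Theorem~3.1]{BBF} without some continuity of $C$. Take $K=[0,1]$ and $F(x,y)=\{y-x\}$, with $C(x)=\R_+$ for $x\ge1/2$ and $C(x)=-\R_+$ otherwise. Those hypotheses hold, and the GVEP has no solution.
\end{remark}

\section{Final remarks}\label{sec4}

For random points of a curved Hadamard manifold, weak compactness supports the KKM lemma but not Kakutani's theorem. Existence proofs through best replies or moving constraint sets therefore need further hypotheses in this setting. Our counterexample is set-valued and is defined on a specially chosen convex set. We do not know whether one exists on a ball of $L^2(M)$, or whether a counterexample in $L^2(M)$ can be single-valued. Theorem~\ref{th:sep} suggests that Theorem~\ref{th:main} may extend to all nonflat Hadamard spaces, trees included; this would require a substitute for Lemma~\ref{le:local}.

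\end{document}
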